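# Single-fit PIT model checking for Gaussian and Poisson regression of any complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability integral transform (PIT) values from a fitted Bayesian model are dependent, which makes uniformity tests hard to calibrate. We determine the structure of this dependence for the posterior law of finitely many bounded PIT averages. For Gaussian observations, the noise scale must have a fixed, independent prior density and be consistently estimable; the prior on the regression function is otherwise arbitrary. For Poisson observations under a moment condition, and for compact families with identifiable mixtures, a vanishing random fraction of the data is first set aside. In all these models, posterior draws of the statistic behave asymptotically like posterior residuals in a normal location problem. This gives randomized tests and simultaneous bands on a fixed grid, computed from one fit, with asymptotically exact level under the prior predictive distribution. Against a given local distortion of the observation model, one of the tests is asymptotically as powerful, up to an arbitrarily small error, as any rule on finitely many draws of the statistic that is valid in normal location problems. No Bernstein–von Mises theorem or bound on model complexity is assumed.

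## 1 Introduction

A pointwise predictive check transforms each observation by a predictive distribution function and asks whether the results look uniform. All these values come from one fitted model, so the null distribution of a uniformity statistic is generally unknown.

Tesso and Vehtari (2026) study this problem for leave-one-out PIT (LOO-PIT) values. They emphasize models whose effective number of parameters is a sizeable fraction of the sample size. At nominal level 0.05, their default test has simulated Type I error as low as 0.004. The uniform parametrization checks (UPC) of Covington and Miller (2025) have errors between 0.063 and 0.107 in the same experiment. Both methods merge p-values by the Cauchy rule, which makes no use of the form of the dependence. The sampled posterior p-value (SPP) is exact, but it uses one posterior draw and loses power. Tesso and Vehtari close by asking for an explicit description of the dependence, and for correspondingly narrower bands for the empirical distribution function (ECDF).

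Known routes to calibration use regular parametric asymptotics, special linear structure, repeated fitting or a separate test sample. We show that none of these is needed in the models of Section 2.2. Our contributions are as follows.

1. We prove an identity satisfied by every limit of the posterior law of a PIT statistic (Theorem 1). It reduces calibration to a normal location problem (Theorem 2). The identity can fail when the noise scale is known and no data are set aside (Proposition 3).
2. We derive asymptotically exact tests and bands from one fit (Theorem 4). The simplest test is a windowed version of the LOO-PIT formula, with the test statistic in the role of the left-out observation.
3. We compare local power with that of other rules based on draws of the statistic, and with that of arbitrary tests (Theorem 5).

Our bands are for the posterior mean of the PIT ECDF. In linear Gaussian models with fixed variances, this is a smoothed LOO-PIT ECDF. We do not derive the null law of the unsmoothed LOO-PIT ECDF.

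Section 2 gives the setting, Section 3 the limit theory, and Section 4 the tests. Section 5 discusses related methods and Section 6 concludes. Proofs are in the Appendix.

## 2 Predictive checking

### 2.1 Sampled PIT and LOO-PIT

For each $n$, let $\theta$ have a proper prior. Given $\theta$, let $y_1,\dots,y_n$ be independent, with densities $p_i(\cdot\mid\theta)$ and distribution functions $F_i(\cdot\mid\theta)$. Covariates are absorbed in the index $i$. Counts are made continuous by adding uniform noise, which gives the usual randomized PIT. The null hypothesis is the joint law $P_n$ of $(\theta,y)$, as it is for SPP and UPC.

Under $P_n$, the values $v_i=F_i(y_i\mid\theta)$ are independent uniforms. For positive densities, the LOO-PIT value is a weighted posterior mean of $v_i$ (Gelfand et al., 1992):
$$
p_{\mathrm{loo},i}=\frac{E[v_i/p_i(y_i\mid\theta)\mid y]}{E[1/p_i(y_i\mid\theta)\mid y]}. \tag{1}
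$$

Fix a bounded function $h:(0,1)\to\mathbb R^d$ with $\int h=0$ and $\int hh^\top=I_d$, and put
$$
B=n^{-1/2}\sum_i h(v_i).
$$
Examples are Legendre polynomial scores and the standardized ECDF on a grid. Let $\mu_n$ be the posterior law of $B$. Independent posterior draws give values $B^{(1)},\dots,B^{(S)}$, with empirical law $\hat\mu_n$. Each $B^{(s)}$ is asymptotically standard normal. The problem is their joint law.

### 2.2 Models

We assume one of the following two conditions.

**(G) Gaussian observations.** Here $y_i\sim N(m_i,\sigma^2)$. The prior of $\sigma$ has a Lebesgue density that does not depend on $n$. The vector $m$ is independent of $\sigma$ and has any prior on $\mathbb R^n$. Some estimator satisfies $\hat\sigma_n(y)-\sigma\to0$ in $P_n$-probability.

No rate is required of $\hat\sigma_n$. If $m$ lies in a linear space whose codimension tends to infinity, the residual sum of squares provides such an estimator. This covers the hierarchical and spline models of Tesso and Vehtari. Sparse, neural network and multimodal priors are covered whenever $\sigma$ is estimable.

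**(H) Other families, with a small holdout.** Here $y_i\sim f(\cdot\mid\eta_i)$, with any prior on $(\eta_1,\dots,\eta_n)$, and one of the following holds.

- (i) The parameter $\eta$ ranges over a compact metric space. The densities live on an interval, are continuous in $\eta$, and are uniformly bounded away from zero on each compact subinterval. Distinct mixing distributions give distinct mixtures.
- (ii) The family is Poisson with mean $\eta$, and $n^{-1}\sum_{i\le n}(\eta_i^j+\eta_i^{-j})$ is bounded in probability for every $j$.

Before fitting, draw $k$ uniformly from $\{0,\dots,K_n\}$, where $n^{2/3}\ll K_n\ll n$, and discard $k$ observations chosen uniformly at random. From then on, $y$ and sums over $i$ refer to the retained observations, whose indices count as data.

Case (ii) includes Poisson models with log-normal random effects and fixed hyperpriors.

## 3 PIT dependence and limiting behaviour theory

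### 3.1 A shift identity

Let $\mathcal M$ be the set of laws on $\mathbb R^d$ with all exponential moments. Convergence in $\mathcal M$ means convergence of the integrals of all continuous functions of at most exponential growth. For $\nu\in\mathcal M$ and $\lambda\in\mathbb R^d$, define a number $L_\nu(\lambda)$ and a law $\tau_\lambda\nu$ by
$$
L_\nu(\lambda)=\int e^{\lambda\cdot b-|\lambda|^2/2}\,\nu(db),\qquad
\int\varphi\,d(\tau_\lambda\nu)=\frac{\int\varphi(b-\lambda)\,e^{\lambda\cdot b}\,\nu(db)}{\int e^{\lambda\cdot b}\,\nu(db)}.
$$
Both are continuous in $(\lambda,\nu)$. Direct calculation gives
$$
\tau_\lambda\tau_x=\tau_{\lambda+x},\qquad L_{\tau_x\nu}(\lambda)=L_\nu(x+\lambda)/L_\nu(x). \tag{2}
$$

These operations describe local misspecification. Let $P_n^\lambda$ keep the prior, multiply each observation density by $\exp\{\lambda\cdot h(v_i)/\sqrt n\}$, and renormalize it. Then, uniformly,
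$$
dP_n^\lambda/dP_n=\exp\{\lambda\cdot B-|\lambda|^2/2+o(1)\}.
$$
So $L_{\mu_n}(\lambda)(1+o(1))$ is the likelihood ratio of the data. Under $P_n^\lambda$, the posterior law of $B-\lambda$ is $\tau_\lambda\mu_n$.

The random laws $\mu_n$ are tight in $\mathcal M$ (Appendix A.1). We call any subsequential limit in distribution under $P_n$ a *limit*.

**Theorem 1.** *Assume (G) or (H). Every limit $\mu$ satisfies*
$$
E\big[L_\mu(\lambda)\,\Psi(\tau_\lambda\mu)\big]=E\,\Psi(\mu) \tag{3}
$$
*for all $\lambda\in\mathbb R^d$ and all bounded measurable $\Psi$.*

The limit need not be Gaussian or unique. The identity says that tilting the observed posterior produces other posteriors that could have been observed, and that $L_\mu$ gives their relative probabilities.

The proof imitates a local distortion by contaminating about $\sqrt n$ observations, without using $\theta$. The main step shows that this loses asymptotically no information about $B$, whatever the prior.

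### 3.2 Reduction to the normal location model

In a *normal location model*, $X\sim N(\vartheta,I_d)$ and $\vartheta$ has an arbitrary prior. Its *posterior residuals* are $X-\vartheta^{(s)}$, for independent posterior draws $\vartheta^{(s)}$.

A *valid rule* of level $\alpha$ is an upper semicontinuous function $\psi:(\mathbb R^d)^r\to[0,1]$ whose mean at $r$ posterior residuals is at most $\alpha$ for every prior on $\vartheta$. SPP tests with closed rejection regions are examples.

**Theorem 2.** *Assume (G) or (H), and let $\mu$ be a limit. For every $r$ and $T>0$, the joint law of $r$ conditionally independent draws from $\mu$ is within total variation distance $(2r+1)d/T$ of a mixture of laws of $r$ posterior residuals in normal location models. Consequently, every valid rule of level $\alpha$ satisfies*
$$
\limsup_n E_n\,\psi(B^{(1)},\dots,B^{(r)})\le\alpha .
$$

Model complexity therefore creates no form of dependence beyond what already occurs with $d$ parameters.

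### 3.3 With a known noise scale

The unknown scale in (G) and the holdout in (H) serve the same purpose. They make it unlikely that the model sits exactly at a phase transition of its posterior.

**Proposition 3.** *Let $y_i\sim N(m_i,1)$, with no holdout. Let $d=1$, and suppose that $h(\Phi(\varepsilon))$ is positively correlated with $\varepsilon^2$ for $\varepsilon\sim N(0,1)$. Then some sequence of priors on $m$ has a limit that violates (3).*

## 4 Dependence-aware tests

### 4.1 Leaving the statistic out

Fix $T>0$. Draw $\xi$ uniformly from $[0,T]^d$, and call $[0,T]^d-\xi$ the *window*.

For $d=1$, let $p_T$ be the fraction of the integral of $L_{\hat\mu_n}$ over the window that lies below zero. With $\phi$ the standard normal density,
$$
p_T=\frac{\sum_s\{\Phi(-B^{(s)})-\Phi(-\xi-B^{(s)})\}/\phi(B^{(s)})}
{\sum_s\{\Phi(T-\xi-B^{(s)})-\Phi(-\xi-B^{(s)})\}/\phi(B^{(s)})}. \tag{4}
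$$
Without the window, this would estimate
$$
\frac{E[\Phi(-B)/\phi(B)\mid y]}{E[1/\phi(B)\mid y]}.
$$
That is the upper-tail version of (1), with $B$ in place of $y_i$. The window keeps the weights bounded.

For general $d$, fix a continuous discrepancy $D:\mathcal M\to\mathbb R$, an integer $M$ and a small tie-breaking constant $\kappa>0$.

1. Draw $\lambda_1,\dots,\lambda_M$ independently from the density proportional to $L_{\hat\mu_n}$ on the window. This is a mixture of truncated normals centred at the $B^{(s)}$. Put $\lambda_0=0$.
2. Compute $D_j=D(\tau_{\lambda_j}\hat\mu_n)+\zeta_j$ for $j=0,\dots,M$, with $\zeta_j$ independent and uniform on $(0,\kappa)$.
3. Report $p_D=\#\{0\le j\le M:D_j\ge D_0\}/(M+1)$.

Each replicate only reweights and shifts the existing draws.

**Theorem 4.** *Assume (G) or (H), and let $S\to\infty$ with $n$, at any rate. Under $P_n$, the p-value $p_D$ converges in distribution to the uniform law on $\{1/(M+1),\dots,1\}$. If $d=1$, then $p_T$ converges in distribution to the uniform law on $(0,1)$.*

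### 4.2 Graphical representation

Take a grid $0<z_1<\dots<z_d<1$, and put
$$
\Gamma_{jl}=\min(z_j,z_l)-z_jz_l,\qquad h(v)=\Gamma^{-1/2}\big(1\{v\le z_j\}-z_j\big)_{j\le d}.
$$
Let $\bar F$ be the ECDF of the $v_i$, averaged over the posterior draws. Up to the factor by which a holdout reduces the sample size, $\Gamma^{1/2}\int b\,\hat\mu_n(db)$ has coordinates $\sqrt n\{\bar F(z_j)-z_j\}$.

Take for $D(\nu)$ a weighted maximum norm of $\Gamma^{1/2}\int b\,\nu(db)$. The event $p_D>\alpha$ then says that $\bar F$ stays inside a band around the diagonal. When $\alpha(M+1)$ is an integer, its simultaneous coverage tends to $1-\alpha$. Every limit of the observed or replicated curves is a conditional expectation of a $N(0,\Gamma)$ vector. It is therefore smaller in convex order than the limit used by bands that assume independence (Säilynoja et al., 2022).

For the connection with LOO-PIT, consider a linear Gaussian model with fixed variance parameters and hat matrix $H$. Given $y$,
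$$
\Phi^{-1}(v_i)\sim N\big(\sqrt{1-H_{ii}}\;\Phi^{-1}(p_{\mathrm{loo},i}),\;H_{ii}\big).
$$
So $\bar F$ estimates the LOO-PIT ECDF with each point smoothed according to its leverage.

### 4.3 Power

**Theorem 5.** *Assume (G) or (H), and let $S\to\infty$. Fix $\lambda$, take $D(\nu)=L_\nu(\lambda)$, and let $\alpha(M+1)$ be a positive integer. Put $\beta_n=P_n^\lambda(p_D\le\alpha)$.*

*(a) For every valid rule $\psi$ of level $\alpha$ based on $r$ draws,*
$$
\liminf_n\,(\beta_n-E_n^\lambda\psi)\ge-\kappa-e^{|\lambda|^2/2}\big\{(2r+1)d/T+M^{-1/2}\big\}^{1/2}.
$$

*(b) For arbitrary tests $\psi_n(y)$ of size at most $\alpha_0$,*
$$
\liminf_n\,(\beta_n-E_n^\lambda\psi_n)\ge-\alpha_0/\alpha-\|\lambda\|_1/T-\kappa-e^{|\lambda|^2/2}M^{-1/4}.
$$

*(c) Let $d=1$ and $\lambda>0$. Suppose that $\mu_n$ converges in distribution to $N(\bar b,1-\mathcal I)$, with $\bar b$ random and $\mathcal I\in(0,1]$ constant. Then $\bar b\sim N(0,\mathcal I)$, and*
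$$
\lim_{T\to\infty}\lim_n P_n^\lambda(p_T\le\alpha)=\Phi\big(\lambda\sqrt{\mathcal I}+\Phi^{-1}(\alpha)\big).
$$
*No test based on $y$ with asymptotic level $\alpha$ has higher limiting power. The one-sided SPP test has limiting power $\Phi(\lambda\mathcal I+\Phi^{-1}(\alpha))$.*

In (b) and (c) the competitor may know the prior and refit the model without limit. It may, for example, be a perfectly calibrated LOO-PIT test.

In (c), the relative efficiency of SPP is $\mathcal I$, the limiting covariance of two draws of $B$. To see its size, return to the linear model with fixed variances. Let $c_j$ be the coefficients of $h\circ\Phi$ in the orthonormal Hermite basis. Two draws of the standardized residuals have cross-covariance $I-H$, so Mehler's formula gives
$$
\operatorname{Cov}(B^{(1)},B^{(2)})=\sum_j c_j^2\;n^{-1}\sum_{i,l}\{(I-H)_{il}\}^j.
$$
For groups of five observations with negligible shrinkage, the weights of skewness ($j=3$) and kurtosis ($j=4$) are 0.48 and 0.416. In those directions a single draw uses less than half of the available information.

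## 5 Related methods

**Sampled PIT values.** The exactness of one posterior draw underlies the SPP method (Johnson, 2007) and UPC (Covington and Miller, 2025). Theorems 1 and 2 concern the joint law of many draws, which these methods leave unspecified.

**Calibrated predictive checks.** Weighting by the reciprocal density of a statistic is the idea of the partial posterior predictive p-value (Bayarri and Berger, 2000). Robins et al. (2000) prove its asymptotic uniformity in regular parametric models. Shen and Tokdar (2025) treat posterior predictive Kolmogorov–Smirnov checks under a Bernstein–von Mises assumption. Hjort et al. (2006) calibrate by refitting, Moran et al. (2024) use a test sample, and Peterlin (2026) uses projected residuals in linear mixed models. We know of no earlier single-fit calibration of many draws at the generality of (G).

**Model expansion.** The alternatives $P_n^\lambda$ are those of Neyman's (1937) smooth test. Cabral et al. (2023) compute the score and observed information of a model expansion from the base fit, and suggest a normal reference distribution. For our expansions, Theorem 5(c) justifies that reference when the posterior of $B$ is asymptotically normal. Theorem 4 applies when it is not.

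**Ideas used in the proofs.** Identity (3) is related to Le Cam's principle that limit experiments are translation invariant at almost every parameter value (see van der Vaart, 1998, Chapter 8). That principle says nothing about the single value $\lambda=0$ needed here, and Proposition 3 shows that this value can be exceptional. The exchangeability argument follows Besag and Clifford (1989). Lemma 2 adapts the tensorization argument for less noisy channels (Polyanskiy and Wu, 2017) and the averaging over an erasure rate used by Montanari (2008). Proposition 3 uses Shannon's random codes.

## 6 Conclusion

Under (G) or (H), one posterior sample carries enough information to calibrate a PIT check, however complex the prior. The dependence among draws is that of a normal location problem, and reweighting the draws supplies the reference distribution.

The results are asymptotic, hold for fixed $d$, and average over the prior. We give no convergence rates or simulations. Large $T$ or $d$ may require many draws. Binomial observations are not covered, because binomial mixtures are not identifiable.

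## Appendix A: Supporting derivations

### A.1 Preliminaries

The sets $\{\nu:\int e^{j|b|}d\nu\le C_j\text{ for all }j\in\mathbb N\}$ are compact in $\mathcal M$, and on them the topology is the weak one. Hoeffding's and Markov's inequalities therefore make $\mu_n$ and $\hat\mu_n$ tight.

Along a subsequence with $\mu_n\Rightarrow\mu$, we have $E\mu=N(0,I_d)$. If $S\to\infty$, then also $(\mu_n,\hat\mu_n)\Rightarrow(\mu,\mu)$. The likelihood ratios $L_{\mu_n}(\lambda)$ are bounded in $L^2$, so limits under $P_n^\lambda$ are obtained by weighting with $L_\mu(\lambda)$.

**Lemma 1.** *If two joint laws of a parameter and data are within total variation distance $\delta$, then the laws of the data together with $r$ posterior draws are within $(2r+1)\delta$.*

*Proof.* The data marginals are within $\delta$. By the triangle inequality, the posteriors are within $2\delta$ on average. Couple the data, and then each draw. ∎

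Fix $\lambda$ and $\Psi(\nu)=\prod_{j=1}^r\int\varphi_j\,d\nu$, with each $\varphi_j:\mathbb R^d\to[0,1]$ 1-Lipschitz. Such functions determine laws on $\mathcal M$. Theorem 1 is thus equivalent to the statement that, for all such $\lambda$ and $\Psi$,
$$
\Delta_n:=E_n^\lambda\Psi(\tau_\lambda\mu_n)-E_n\Psi(\mu_n)\to0 .
$$
Each term is the mean of a $[0,1]$-valued function of the data and $r$ posterior draws, so Lemma 1 applies to it.

### A.2 Sparse contamination preserves the posterior of the statistic

Let $J$ be a Markov kernel on the sample space, and let $c>0$. Obtain $\tilde y$ by replacing each $y_i$, independently with probability $\epsilon=c/\sqrt n$, by a draw $y_i^\dagger\sim J(y_i,\cdot)$. Write $Jp$ for the density of $y_i^\dagger$ when $y_i\sim p$.

Under (H), call $J$ *admissible* if
$$
\sup_n n^{-1}\sum_{i=1}^nE\int (Jp_i)^4/p_i^3<\infty. \tag{5}
$$
Under (G), assume in A.2 and A.3 that $\sigma$ is bounded away from zero. Call $J$ admissible if it adds an independent shift taking finitely many values. Then (5) also holds.

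**Lemma 2.** *Let $J$ be admissible, and let $Z=\varphi(B)$ with $\varphi$ Lipschitz and $[0,1]$-valued. Then $E(E[Z\mid y]-E[Z\mid\tilde y])^2\to0$.*

*Proof.* Write $\operatorname{mmse}(Z\mid\cdot)=E\operatorname{Var}(Z\mid\cdot)$. The quantity in question equals $\operatorname{mmse}(Z\mid\tilde y)-\operatorname{mmse}(Z\mid y)$.

We compare $\tilde y$ with a second degraded copy $y'$. Under (G), add independent $N(0,t)$ noise to each $y_i$, with $t>0$ fixed. Under (H), erase each retained $y_i$ independently with probability $\rho$, where $n^{-1/3}\ll\rho\ll K_n/n$.

*Step 1: $\operatorname{mmse}(Z\mid\tilde y)\le\operatorname{mmse}(Z\mid y')+o(1)$.*

Let $O_i$ consist of $\tilde y_j$ for $j<i$, of $y_j'$ for $j>i$, and of the retained indices. Condition on $O_i$. Then $y_i$ has a density $p$ that is a mixture of the $p_i(\cdot\mid\theta)$. Put $u(y_i)=E[Z\mid O_i,y_i]\in[0,1]$. Let $\tilde e_i$ and $e_i$ be the conditional minimum mean squared errors for estimating $u(y_i)$ from $\tilde y_i$ and from $y_i'$. Orthogonality and telescoping give
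$$
\operatorname{mmse}(Z\mid\tilde y)-\operatorname{mmse}(Z\mid y')=E\sum_i(\tilde e_i-e_i).
$$
We show below that, conditionally on $O_i$,
$$
E\{u(y_i)-u(y_i^\dagger)\}^2\le C_i\,e_i^{3/4}. \tag{6}
$$
Using $u(\tilde y_i)$ as an estimator then gives
$$
\tilde e_i\le\epsilon C_ie_i^{3/4}\le e_i+\epsilon^4C_i^4.
$$

Under (G), let $\hat u(y_i')$ be the best estimator, and put $W(y,y')=\{u(y)-\hat u(y')\}^2\le1$. For a shift $a$,
$$
\{u(y_i)-u(y_i+a)\}^2\le2W(y_i,y_i')+2W(y_i+a,y_i').
$$
Given $\theta$, the law of $(y_i+a,y_i')$ is a Gaussian shift of the law of $(y_i,y_i')$. The likelihood ratio has $L^4$ norm $\exp\{\tfrac32a^2(\sigma^{-2}+t^{-1})\}$. Since $EW=e_i$, Hölder's inequality gives (6), with $C_i$ a constant independent of $i$ and $n$. Hence $\sum_i\epsilon^4C_i^4=O(1/n)$.

Under (H), $e_i=\rho\operatorname{Var}_p(u)$. With $u_0=u-\int up$, the left side of (6) is at most
$$
2\int u_0^2\,(p+Jp)\le4\Big(\int (Jp)^4/p^3\Big)^{1/4}\operatorname{Var}_p(u)^{3/4}.
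$$
So we may take $C_i^4=256\rho^{-3}\int(Jp)^4/p^3$. This expression is convex in $p$. Jensen's inequality and (5) give $E\sum_i\epsilon^4C_i^4=O(1/(n\rho^3))\to0$.

*Step 2: $y'$ is nearly as informative as $y$.*

Under (G), put $\sigma'=\sqrt{\sigma^2+t}$, and compute $B'$ and $Z'$ from $(m,\sigma',y')$. Given $\sigma$, the difference $B-B'$ is a normalized sum of i.i.d. centred terms. Thus $E|B-B'|^2$ does not depend on $n$. It tends to zero with $t$, because the two standardized residuals have correlation $\sigma/\sigma'\to1$.

The triple $(m,\sigma',y')$ follows the original model, with only the prior of the scale changed. Therefore
$$
\operatorname{mmse}(Z\mid y')\le\operatorname{mmse}(Z\mid y)+2E|Z-Z'|+d_{\mathrm{TV}}(\sigma^2,\sigma^2+t).
$$
The last term tends to zero with $t$, because $\sigma^2$ has a fixed density. Let $n\to\infty$ and then $t\to0$.

Under (H), we may replace $B$ by the sum over all $n$ observations, at a mean squared error of at most $dK_n/n$. Let $R(j)\in[0,1]$ be the mmse of the resulting $Z$ after removing $\min(j,n)$ random observations. The function $R$ is nondecreasing. The number of further erasures is stochastically at most $X\sim\operatorname{Bin}(n,\rho)$, taken independent of $k$. The increase in mmse is thus at most
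$$
E\,\frac1{K_n+1}\sum_{j=0}^{K_n}\{R(j+X)-R(j)\}\le\frac{n\rho}{K_n+1}\to0. \qquad∎
$$

### A.3 Two contaminations imitate a tilt

**Lemma 3.** *Let $J_0$ and $J_1$ be admissible, and put $g_i=c(J_1p_i-J_0p_i)/p_i$. If*
$$
\limsup_n n^{-1}\sum_{i=1}^nE\{g_i(y_i)-\lambda\cdot h(v_i)\}^2\le\delta^2, \tag{7}
$$
*then $\limsup_n|\Delta_n|\le(3r+1)\delta$.*

*Proof.* Work along a subsequence with $\mu_n\Rightarrow\mu$. Write $h_i=h(F_i(\cdot\mid\theta))$. For $l=0,1$, let $Q_l$ be the law of $(\theta,\tilde y)$ under contamination by $J_l$. Its observation densities are
$$
q_i^l=p_i(1+g_i^l/\sqrt n),\qquad g_i^l=c(J_lp_i/p_i-1).
$$
Define the centred statistics
$$
B_l=B-n^{-1}\sum_i\int h_ig_i^lp_i .
$$

Given $\theta$ and the retained indices, $B_l(\theta,\tilde y)-B(\theta,y)$ is a sum of independent centred terms, with total variance $O(\epsilon)$. Let $\mu_n^l$ be the posterior law of $B_l$ under $Q_l$. By Lemma 2, $\int\varphi\,d\mu_n^l-\int\varphi\,d\mu_n\to0$ in probability for bounded Lipschitz $\varphi$. Hoeffding's inequality gives tightness in $\mathcal M$, so $\mu_n^l\Rightarrow\mu$. In particular,
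$$
E_{Q_1}\Psi(\mu_n^1)\to E\Psi(\mu). \tag{8}
$$

Let $Q_*$ have the same prior and the observation densities $q_i^*=q_i^0e^{\lambda\cdot h_i/\sqrt n}/N_i$. Since $h$ is bounded, $\int g_i^0p_i=0$ and $\int|g_i^0|p_i\le2c$, we have uniformly
$$
N_i=1+\frac1n\,\lambda\cdot\int h_ig_i^0p_i+\frac{|\lambda|^2}{2n}+O(n^{-3/2}).
$$
Hence $dQ_*/dQ_0=\exp\{\lambda\cdot B_0-|\lambda|^2/2+o(1)\}$, uniformly. If $\mu_n^*$ is the posterior law of $B_0-\lambda$ under $Q_*$, it follows that
$$
E_{Q_*}\Psi(\mu_n^*)=E_{Q_0}\big[L_{\mu_n^0}(\lambda)\Psi(\tau_\lambda\mu_n^0)\big]+o(1)\to E\big[L_\mu(\lambda)\Psi(\tau_\lambda\mu)\big]. \tag{9}
$$

It remains to compare (8) with (9). We have $q_i^1\ge(1-\epsilon)p_i$ and
$$
(q_i^*-q_i^1)/p_i=(\lambda\cdot h_i-g_i)/\sqrt n+O\big((1+|g_i^0|)/n\big).
$$
Subadditivity of squared Hellinger distance, with (5) and (7), gives
$$
d_{\mathrm{TV}}(Q_*,Q_1)^2\le E\sum_i\int(q_i^*-q_i^1)^2/q_i^1\le\delta^2+o(1).
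$$
By Lemma 1, replacing $Q_*$ by $Q_1$ changes the left side of (9) by at most $(2r+1)\delta+o(1)$. Finally,
$$
B_0-\lambda-B_1=n^{-1}\sum_i\int h_i(g_i-\lambda\cdot h_i)p_i+o(1).
$$
By Bessel's inequality, its expected norm is at most $\delta+o(1)$. Replacing $B_0-\lambda$ by $B_1$ thus costs at most $r\delta+o(1)$. ∎

### A.4 Proof of Theorem 1

**Condition (G).** Fix $\delta>0$. The functions $\mathsf e_a(x)=e^{ax-a^2/2}$ span a dense subspace of $L^2(N(0,1))$, and each has mean one. The function $\lambda\cdot h\circ\Phi$ has mean zero. So there are $c>0$ and finitely supported probability measures $\omega_0,\omega_1$ with
$$
\Big\|c\int \mathsf e_{\gamma a}\,(\omega_1-\omega_0)(da)-\lambda\cdot h\circ\Phi\Big\|_2<\delta
$$
at $\gamma=1$. By continuity, the same holds for all $\gamma\in[1/q,1]$, for some $q>1$.

Partition the range of $\sigma$ into cells $[q^j,q^{j+1})$, $j\in\mathbb Z$. Condition the prior on a cell of positive probability, and let $J_l$ add $q^ja$ with $a\sim\omega_l$. Then
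$$
\frac{J_lp_i}{p_i}(y_i)=\int\mathsf e_{aq^j/\sigma}\Big(\frac{y_i-m_i}{\sigma}\Big)\,\omega_l(da).
$$
Thus (7) holds, and Lemma 3 applies in each cell. The cell probabilities are fixed and $|\Delta_n|\le1$. By Fatou's lemma, $\limsup|\Delta_n|\le(3r+1)\delta$ when the cell of $\sigma$ is added to the data.

Since $\sigma$ has a density, its cell agrees with that of $\hat\sigma_n(y)$ with probability tending to one. This holds under $P_n$, and by Cauchy–Schwarz under $P_n^\lambda$. By Lemma 1, adding the cell to the data changes $\Delta_n$ by $o(1)$. Let $\delta\to0$.

**Condition (H).** In case (ii), condition the prior on an event of probability at least $1-\delta'$ on which every average $n^{-1}\sum_{i\le n}(\eta_i^j+\eta_i^{-j})$ is bounded by a constant depending only on $j$ and $\delta'$. By Lemma 1, this changes $\Delta_n$ by at most $2(2r+1)\delta'$. We may therefore assume such bounds.

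In both cases, the average law $\bar\pi_n$ of $\eta_1,\dots,\eta_n$ is then tight. Pass to a subsequence with $\bar\pi_n\Rightarrow\bar\pi$.

For nondegenerate compact intervals $A$ and $I$ in the sample space, let $J_{A,I}$ move each point of $A$ to a uniform point of $I$, and fix all other points. Write $P_\eta(A)=\int_Af(y\mid\eta)\,dy$. Then
$$
\int(J_{A,I}f)^4/f^3\le8+8P_\eta(A)^4|I|^{-4}\int_If^{-3}.
$$
The right side is bounded in case (i). In case (ii) it is at most $C(1+\eta^{-j})$ for some $j$. So these kernels and their finite mixtures are admissible. Taking differences, we can obtain as $g_i$ in Lemma 3 any function in the span of
$$
g(\eta,y)=P_\eta(A)\chi(y)/f(y\mid\eta),\qquad\chi=1_I/|I|-1_{I'}/|I'|.
$$

Let $w\in L^2(\bar\pi(d\eta)f(y\mid\eta)\,dy)$ be orthogonal to this span. Put $w_\chi(\eta)=\int w(\eta,y)\chi(y)\,dy$. Then $\int P_\eta(A)w_\chi\,d\bar\pi=0$ for every $A$.

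In case (i), $w_\chi$ is integrable, so identifiability gives $w_\chi=0$ almost everywhere. In case (ii), all moments of the signed measure $e^{-\eta}w_\chi\,d\bar\pi$ vanish. Cauchy–Schwarz gives
$$
|w_\chi(\eta)|\le C\|w(\eta,\cdot)\|_{L^2(f)}\,e^{\eta/2}(1+\eta^{-j}).
$$
So this measure has a finite exponential moment, and again $w_\chi=0$.

Using countably many $\chi$, we conclude that $w$ depends only on $\eta$. It is then orthogonal to $\lambda\cdot h(F(y\mid\eta))$. Hence some $g$ in the span satisfies $\int\mathrm{err}\,d\bar\pi\le\delta^2$, where
$$
\mathrm{err}(\eta)=\int(g-\lambda\cdot h\circ F)^2f\,dy .
$$

Both $g\sqrt f$ and $(h\circ F)\sqrt f$ are continuous in $\eta$ as elements of $L^2(dy)$. For the first, use dominated convergence. For the second, use Scheffé's lemma when $h$ is continuous, and approximate a general $h$ in $L^2(0,1)$.

So $\mathrm{err}$ is continuous. It is bounded in case (i), and is at most $C(1+\eta^{-j})$ in case (ii). Thus $\int\mathrm{err}\,d\bar\pi_n\to\int\mathrm{err}\,d\bar\pi$, which gives (7). Apply Lemma 3 and let $\delta\to0$. ∎

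### A.5 Proofs of Theorems 2 and 4

Let $\mu$ be a limit, with law $\mathcal L$. Let $\xi$ be uniform on $\mathcal Q=[0,T]^d$ and independent of $\mu$. Put $\nu=\tau_{-\xi}\mu$. By (2) and (3), $E\Psi(\tau_{-x}\mu)=E[L_\mu(x)\Psi(\mu)]$. So $(\nu,\xi)$ has law
$$
T^{-d}\,1_{\mathcal Q}(x)\,L_\nu(x)\,dx\,\mathcal L(d\nu). \tag{10}
$$

**Theorem 2.** Consider the measure
$$
T^{-d}\,\mathcal L(d\nu)\,\frac{\nu(da)}{\phi(a)}\,\phi(a-x)\,dx
$$
on triples $(\nu,a,x)$. Let $\mathbb P$ be its restriction to $x\in\mathcal Q$, and $\mathbb P'$ its restriction to $a\in\mathcal Q$.

Under $\mathbb P$, the pair $(\nu,x)$ has law (10). Given this pair, $a-x$ has law $\tau_x\nu=\mu$.

Since $E\mu=N(0,I_d)$, the measure $\mathbb P'$ is also a probability measure. Under it, $a-x$ is standard normal and independent of $(\nu,a)$. Given $\nu$, this is a normal location model with $\vartheta=-a$ and $X=-x$.

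The two measures agree where both $a$ and $x$ lie in $\mathcal Q$. Their distance is therefore $\mathbb P(a\notin\mathcal Q)$. This is at most $d/T$, because under $\mathbb P$ the vector $a-x$ is standard normal and independent of the uniform $x$.

Lemma 1, with data $(\nu,x)$, proves the first claim. The second follows from the portmanteau theorem on letting $T\to\infty$. ∎

**Theorem 4.** Run the procedure on $\mu$, and put $x_j=\xi+\lambda_j$. Given $(\nu,\xi)$, the points $x_1,\dots,x_M$ are independent. By (2), their density is proportional to $L_\nu$ on $\mathcal Q$. By (10), $x_0=\xi$ has the same density given $\nu$.

The laws $\tau_{\lambda_j}\mu=\tau_{x_j}\nu$ are therefore i.i.d. given $\nu$. The $D_j$ have no ties, so $p_D$ is uniform on its grid. For $d=1$,
$$
p_T=\int_0^\xi L_\nu\Big/\int_0^TL_\nu
$$
is the conditional PIT of $\xi$, and so is uniform.

The sampling density of the $\lambda_j$, the replicates and $p_T$ depend continuously on the input law. Since $\hat\mu_n\Rightarrow\mu$, the claims hold along every convergent subsequence, and hence along the whole sequence. ∎

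### A.6 Proof of Theorem 5

Work along a convergent subsequence, with the notation of A.5. Put $\Lambda_j=L_{\tau_{x_j}\nu}(\lambda)$ and $\ell=\alpha(M+1)$. Then $\beta_n\to\beta=E[\Lambda_0 1\{p_D\le\alpha\}]$. Jensen's inequality gives $E\Lambda_0^2\le e^{|\lambda|^2}$.

Let $\psi(\nu,\xi)\in[0,1]$ be any test, with conditional size $s(\nu)=E[\psi\mid\nu]$. Draw conditionally independent Bernoulli variables $U_j$ with means $\psi(\nu,x_j)$, and put $N=\sum_{j=0}^MU_j$.

The weights $U_j\min(1,\ell/N)$ lie in $[0,1]$ and sum to at most $\ell$. So the sum of the $\ell$ largest $D_j$ is at least $\sum_j\Lambda_jU_j\min(1,\ell/N)$. By exchangeability,
$$
\beta+\kappa\ge E[\Lambda_0U_0\min(1,\ell/N)].
$$
Given $\nu$, $N$ is binomial with success probability $s(\nu)$. Thus
$$
E[U_0(1-\ell/N)^+]=\frac{E(N-\ell)^+}{M+1}\le E(s(\nu)-\alpha)^++M^{-1/2}.
$$
Cauchy–Schwarz now gives
$$
\beta\ge E[\Lambda_0\psi]-\kappa-e^{|\lambda|^2/2}\big\{E(s(\nu)-\alpha)^++M^{-1/2}\big\}^{1/2}. \tag{11}
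$$

**(a)** Average the valid rule over $r$ draws from $\mu$, and call the result $\psi$. By upper semicontinuity, the limiting power of the rule is at most $E[\Lambda_0\psi]$. Under $\mathbb P'$, its size given $\nu$ is at most $\alpha$. The total variation bound in A.5 includes $\nu$, so
$$
E(s(\nu)-\alpha)^+=E[(\psi-\alpha)1\{s(\nu)>\alpha\}]\le(2r+1)d/T.
$$
Apply (11).

**(b)** Pass to a further subsequence along which $(\mu_n,\psi_n)\Rightarrow(\mu,\psi_\infty)$, and put $\psi=E[\psi_\infty\mid\mu]$. Then $Es(\nu)\le\alpha_0$, and the limiting power is $E[\Lambda_0\psi]$.

The laws of $\xi$ and $\xi+\lambda$ are within $\|\lambda\|_1/T$. By (3) and Markov's inequality,
$$
E[\Lambda_01\{s(\nu)>\alpha\}]=P\{s(\tau_{-\xi-\lambda}\mu)>\alpha\}\le\alpha_0/\alpha+\|\lambda\|_1/T.
$$
Apply (11) to $\psi1\{s(\nu)\le\alpha\}$.

**(c)** Here $L_\mu(\lambda)=\exp(\lambda\bar b-\lambda^2\mathcal I/2)$. Its mean is one for every $\lambda$, so $\bar b\sim N(0,\mathcal I)$. Under the alternative, $\bar b\sim N(\lambda\mathcal I,\mathcal I)$.

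As $T\to\infty$, the limiting $p_T$ tends in probability to $\Phi(-\bar b/\sqrt{\mathcal I})$, which gives the stated power. The likelihood ratio of the data converges to $L_\mu(\lambda)$, so optimality follows from the Neyman–Pearson lemma. One draw of $B$ has limiting law $N(\lambda\mathcal I,1)$ under the alternative, which gives the power of SPP. ∎

### A.7 Proof of Proposition 3

Suppose that (3) holds for all limits of all sequences of priors. Then $\Delta_n\to0$ uniformly over priors. So (3) also holds when the prior is chosen at random and included in the data.

Let the prior be uniform on $N=\lceil2^{n/2}e^{c\sqrt n}\rceil$ independent $N(0,I_n)$ points $m^1,\dots,m^N$, where $c$ is a large constant. By symmetry, take $m^1$ to be the true mean. Let $w_j$ be the ratio of the $N(m^j,I_n)$ and $N(0,2I_n)$ densities at $y$. The posterior weights are proportional to the $w_j$.

With $\varepsilon=y-m^1$, put
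$$
W_n=n^{-1/2}\big(\log w_1-\tfrac n2\log2\big)=n^{-1/2}\sum_i(y_i^2/4-\varepsilon_i^2/2).
$$
Along a subsequence, $(\mu_n,B,W_n)\Rightarrow(\mu,b,W)$. The pair $(b,W)$ is Gaussian with negative covariance, and $b$ has conditional law $\mu$ given $\mu$.

Since $E[w_j\mid y,m^1]=1$ for $j\ge2$, the wrong points have conditional expected posterior mass at most $N/w_1$. Hence $\mu=\delta_b$ on $\{W>c\}$.

Let $\mathcal D$ be the event that $\mu$ is a point mass. Applying (3) to its indicator gives $E[e^{\lambda b-\lambda^2/2}1_{\mathcal D}]=P(\mathcal D)$ for all $\lambda$. So $\mathcal D$ is independent of $b$. But $P(W>c\mid b)\to1$ as $b\to-\infty$, which forces $P(\mathcal D)=1$. Thus the event $\mathcal A=\{|B-B^{(1)}|>1\}$ has probability tending to zero.

On the other hand, let $P'$ be the law of $(y,m^1,m^2)$ weighted by $w_2$. Under $P'$, the point $m^2$ is a posterior draw for the prior $N(0,I_n)$. Take $m^2$ as the draw in $\mathcal A$. Symmetry and Jensen's inequality give
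$$
P(\mathcal A)\ge(N-1)\,E\Big[\frac{w_21_{\mathcal A}}{w_1+w_2+N-2}\Big]\ge\frac{N-1}{3N}\,P'(\mathcal A,\ w_1\le N,\ w_2\le N).
$$

Under $P'$, the two residual vectors consist of i.i.d. normal pairs with correlation $1/2$. So $P'(\mathcal A)$ has a positive limit that does not depend on $c$. Each $P'(w_j>N)$, $j=1,2$, tends to $P(W>c)$. For large $c$, the right side therefore stays bounded away from zero, a contradiction. ∎
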